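# CONVERGENCE CONDITIONS FOR AN SLP ALGORITHM WITH INDIVIDUAL MOVE LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential linear programming (SLP) codes often give each variable its own move limit, multiplied by $\alpha$ when the variable reverses its direction and by $\beta>1$ when it keeps it. We extend the global convergence theorem of Gomes and Senne to this update, for problems with $m$ equality constraints, finite bounds and Lipschitz continuous derivatives. The limits must be expanded after restoration steps and must respect a floor of order $\|s\|^p$, where $s$ is the last step and $1<p<2$. All limit points are then stationary for the infeasibility. If they are all feasible and satisfy the Mangasarian–Fromovitz condition, all of them are KKT points in each of three cases. The first contains the original radius update. In the second, the limits of variables close to their bounds are reset and $\alpha^{m+1}+\alpha^{2m}(\beta-\alpha)>1$, whatever the number of variables. In the third, all limits are reset when a variable reaches a bound and $\alpha(1+\min\{\alpha,\beta-\alpha\})>1$. Linear examples show that the second scheme can fail if $\alpha^m\beta<1$, and that $\alpha=(\sqrt5-1)/2$ is the exact threshold for the third when $\beta\ge\sqrt5-1$.

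**Mathematical subject classification:** Primary: 65K05; Secondary: 90C55.

**Key words:** Sequential linear programming – Move limits – Topology optimization – Global convergence theory.

## 1. Introduction

In topology optimization, a density is assigned to each element of a mesh. The resulting nonlinear programs have a great many variables, but often only one constraint besides the bounds. Sequential linear programming, which goes back to Griffith and Stewart [8], suits them well, since it needs only gradients and a linear programming solver.

The efficiency of an SLP method depends on the *move limits*, the bounds imposed on the components of the step (e.g. Lamberti and Pappalettere [9]). A familiar strategy is to contract the limit of a variable that has just changed direction, and to expand the limit of a variable that has not. Svanberg [11, 12] applies this sign test to the asymptotes of his method, with factors $0.7$ and $1.2$ in [12]. The Rprop method of Riedmiller and Braun [10] is its unconstrained counterpart.

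The convergence theory of SLP deals instead with a single trust region radius. Gomes and Senne [7, Theorem 3.14] show that the limit points of their algorithm are stationary for the infeasibility and that, if all of them are feasible and regular, at least one is a KKT point. For penalty methods with linear models, Byrd et al. [1] show that the whole sequence approaches stationarity when the penalty parameter is fixed, while Cartis et al. [2] and Wang et al. [13] give complexity bounds. Variable norms [4] and structured trust regions [3] have also been analyzed.

These analyses rely on the trust region staying large enough as long as the model is accurate. The sign test offers no such guarantee, since it contracts limits even on a linear program. A fixed lower bound on the limits would remove the difficulty, but would also switch the test off as soon as smaller steps are needed. We know of no convergence theorem for constrained SLP that admits the sign test without such a bound.

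In this paper, we prove one. Theorem 3.11 covers the radius update of [7], replaces one KKT limit point by all of them, and asks only for the Mangasarian–Fromovitz condition. For a single radius, conclusions of this kind are known for the penalty methods just cited. The main contribution is that they remain true for individual move limits, with the safeguards of Section 3.2, under explicit conditions on $\alpha$ and $\beta$ that do not involve the number of variables. We also show that these conditions are close to necessary.

The proof follows the volume of a convex body in $\mathbb R^{m+1}$ built from past steps. Volumes are a classical measure of progress in linear programming (e.g. Dadush et al. [5]), although here the body is never computed. The merit function and its analysis come from Gomes et al. [6] and from [7].

Section 2 states the problem. Section 3 describes the algorithm and proves its convergence. Section 4 contains the examples of failure, and Section 5 lists some open questions.

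## 2. Problem formulation

We consider the problem
$$
\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in X=\{x\in\mathbb R^n\mid x_l\le x\le x_u\},\tag{1}
$$
where the bounds $x_l<x_u$ are finite, $c$ has $m\ge1$ components, and $f$ and $c$ have Lipschitz continuous derivatives on $X$.

We write $\|\cdot\|$ for the infinity norm, $A(x)$ for the Jacobian of $c$, and $J(x)$ for the $(m+1)\times n$ Jacobian of $(f,c)$. We fix $L>0$ such that, for all $x,y\in X$ and all $s$,
$$
\|J(x)s\|_1\le L\|s\|,\qquad \|(J(x)-J(y))s\|_1\le L\|x-y\|\,\|s\|.
$$

The infeasibility and its model are
$$
\varphi(x)=\|c(x)\|_1,\qquad M(x,s)=\|c(x)+A(x)s\|_1 .
$$
A point $x\in X$ is *$\varphi$-stationary* if $s=0$ minimizes $M(x,s)$ subject to $x+s\in X$. A feasible point $x$ is *regular* if no $\lambda\ne0$ satisfies $\lambda^TA(x)(y-x)\ge0$ for all $y\in X$. This is the Mangasarian–Fromovitz condition, which is weaker than linear independence of the active gradients.

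The model application is compliance minimization,
$$
\min\ \mathbf f^T\mathbf K(\rho)^{-1}\mathbf f\quad\text{s.t.}\quad \sum_i v_i\rho_i+t=\bar v,\quad \rho_{min}\le\rho_i\le1,\quad 0\le t\le\bar v .\tag{2}
$$
Here $\mathbf f$ is the load, $\mathbf K(\rho)$ is a positive definite stiffness matrix depending smoothly on the densities, $v_i>0$ are the element volumes and $t$ is a slack. We suppose that $0<\rho_{min}<1$ and $\rho_{min}\sum_iv_i<\bar v$. In this problem $m=1$ for every mesh. Linear independence fails at any design that uses all the material and has no intermediate densities, but we will see that these designs are regular.

## 3. Sequential linear programming with move limits

### 3.1. Computing and accepting a step

Given $x\in X$ and a vector $\delta>0$ of move limits, let
$$
S(x,\delta)=\{s\mid x+s\in X,\ |s_i|\le\delta_i,\ i=1,\dots,n\}.
$$
We first solve
$$
\min\ M(x,s)\quad\text{s.t.}\quad s\in S(x,0.8\delta).\tag{3}
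$$
If the optimal value is positive, the solution is the trial step, and we call it a *restoration step*. Otherwise, the trial step is an *optimality step*, that is, a solution of
$$
\min\ \nabla f(x)^Ts\quad\text{s.t.}\quad A(x)s=-c(x),\quad s\in S(x,\delta).\tag{4}
$$
Any optimal solution of these problems may be used.

In [7], problem (3) is implemented as a phase 1 problem that keeps satisfied constraints satisfied. For $m>1$, this is more restrictive than (3). For instance, with $c(x)=(x,2x-2)$ and $X=[-1,1]$, it allows no move from $x=0$, which is not $\varphi$-stationary. We therefore solve (3) itself, as a linear program with two slacks per constraint.

Steps are judged by the merit function $\psi(x,\theta)=\theta f(x)+(1-\theta)\varphi(x)$. Its actual and predicted reductions are
$$
A_{red}=\psi(x,\theta)-\psi(x+s,\theta),\qquad P_{red}=\theta P^{opt}+(1-\theta)P^{fsb},
$$
where $P^{opt}=-\nabla f(x)^Ts$ and $P^{fsb}=\varphi(x)-M(x,s)\ge0$. As in [6, 7], the parameter $\theta$ is limited by
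$$
\theta^{large}_k=\Big[1+\frac{N}{(k+1)^{1.1}}\Big]\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad
\theta^{sup}=\max\{\theta\in[0,1]\mid P_{red}\ge0.5P^{fsb}\},
$$
where $N\ge0$ is a constant.

### 3.2. Updating the move limits

Fix $\beta>1$, $0<\alpha\le\beta$, $1<p<2$ and $\kappa,\delta_{min}>0$. Let $s^k$ be the step accepted at iteration $k$, with $s^{-1}=0$, and let $\delta^k$ be the limits used to compute it. Define
$$
\gamma_i^k=\begin{cases}\beta,&\text{if } s_i^ks_i^{k-1}>0\text{ or } s^k\text{ is a restoration step},\\ \alpha,&\text{otherwise.}\end{cases}
$$
The next iteration may start from any limits $\hat\delta^{k+1}$ such that
$$
\hat\delta_i^{k+1}\ge\min\big\{\delta_{min},\ \max\{\gamma_i^k\delta_i^k,\ \kappa\|s^k\|^p\}\big\},\qquad i=1,\dots,n.\tag{5}
$$
This allows limits to tend to zero without any step being rejected. Since $p>1$, it also allows them to become arbitrarily small in comparison with the last step.

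**Algorithm 1.** Given $x^0\in X$ and $\hat\delta^0>0$, repeat for $k=0,1,\dots$

1. Stop if $x^k$ is a KKT point of (1), or is infeasible and $\varphi$-stationary. Otherwise, set $\delta\leftarrow\hat\delta^k$ and $\theta\leftarrow\theta_k^{large}$.
2. Compute a trial step $s$ at $x^k$, and set $\theta\leftarrow\min\{\theta,\theta^{sup}\}$.
3. If $A_{red}<0.1P_{red}$, let $\Delta=\max\{0.25\|s\|,0.1\|\delta\|\}$, set $\delta_i\leftarrow\min\{\delta_i,\Delta\}$ for all $i$, and return to step 2.
4. Set $s^k=s$, $\delta^k=\delta$, $\theta_k=\theta$ and $x^{k+1}=x^k+s^k$. Choose $\hat\delta^{k+1}$ satisfying (5).

In [7] all limits are equal, and an accepted radius $\delta$ is followed by $\delta_{min}$ or by $\min\{2.5\delta,D\}$, where $D=\|x_u-x_l\|$. This satisfies (5) with $\alpha=\beta=2.5$, $\kappa=D^{1-p}$, and $\min\{\delta_{min},D\}$ in place of $\delta_{min}$.

When $\alpha\le1$, we guard against zigzagging at the bounds (cf. Wolfe [14]) with one of two rules. Each needs to hold only for large $k$.

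**Rule R1.** For a fixed $\eta>0$, we have $\hat\delta_i^k\ge\delta_{min}$ whenever $x_i^k$ is within $\eta$ of one of its bounds.

**Rule R2.** If, for some $i$, $s_i^k\ne0$ and $x_i^{k+1}$ is at a bound, then all components of $\hat\delta^{k+1}$ are at least $\delta_{min}$.

Rule R1 does not affect the variables that are away from their bounds. Rule R2 holds automatically if variables arrive at their bounds only finitely many times.

### 3.3. Each iteration ends

We write $r=\min_i\delta_i$ for the smallest limit of a trial, and $r_k=\min_i\delta_i^k$. Every trial of iteration $k$ has $r\ge r_k$ and $\theta\ge\theta_k$. It also satisfies
$$
P_{red}\ge0.5P^{fsb},\qquad P_{red}\ge\theta P^{opt},\qquad |A_{red}-P_{red}|\le\tfrac L2\|s\|^2.\tag{6}
$$
Hence a rejected step has $0.9P_{red}<\frac L2\|s\|^2$, and the level at which step 3 cuts the limits satisfies
$$
\Delta\ge\tfrac14\sqrt{P_{red}/L}.\tag{7}
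$$
Moreover, for an optimality step,
$$
\varphi(x+s)\le\tfrac L2\|s\|^2.\tag{8}
$$

**Lemma 3.1.** *If Algorithm 1 does not stop at $x^k$, a step is accepted after finitely many rejections, and $\theta_k>0$.*

*Proof.* By induction, $\theta_k^{large}>0$. If $x^k$ is infeasible, it is not $\varphi$-stationary. The convexity of $M$ then gives $P^{fsb}\ge c_1\min\{r,1\}$ for some $c_1>0$, so $\theta^{sup}>0$ in every trial. If $x^k$ is feasible, it is not a KKT point. Then $P^{fsb}=0$, and Farkas' lemma gives $P^{opt}\ge c_1\min\{r,1\}$, so $\theta^{sup}=1$.

In both cases, (6) shows that $P_{red}$ is at least a fixed positive multiple of $\min\{r,1\}$. Each rejection divides $\|\delta\|$ by at least four. If rejections went on forever, all limits would eventually equal $r$, with $r\to0$, and $0.9P_{red}<\frac L2r^2$ would fail. □

### 3.4. All limit points are $\varphi$-stationary

From now on, $\{x^k\}$ is an infinite sequence generated by Algorithm 1. We write $\varphi_k=\varphi(x^k)$ and $J_k=J(x^k)$, and denote by $P_k$ and $P_k^{opt}$ the values of $P_{red}$ and $P^{opt}$ for the accepted step.

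**Lemma 3.2.** *The series $\sum_kP_k$ converges.*

*Proof.* Since $\theta_k\in[0,1]$ and $\theta_k-\theta_{k-1}\le N(k+1)^{-1.1}$, we have $\sum_k|\theta_{k+1}-\theta_k|<\infty$. It remains to add the inequalities
$$
0\le0.1P_k\le\psi(x^k,\theta_k)-\psi(x^{k+1},\theta_{k+1})+|\theta_{k+1}-\theta_k|\max_X|f-\varphi|.\qquad\square
$$

We call an infinite index set $K$ *productive* if there is $c_1>0$ such that, for all large $k\in K$, every trial of iteration $k$ has $P_{red}\ge c_1\min\{r_k,1\}$.

**Lemma 3.3.** *If $K$ is productive, then $r_k\to0$ along $K$ and, for large $k\in K$,*
$$
r_k=\min_i\hat\delta_i^k<\delta_{min},\qquad r_k\ge\kappa\|s^{k-1}\|^p,\qquad r_k\ge r_{k-1}\min_i\gamma_i^{k-1}.\tag{9}
$$

*Proof.* Lemma 3.2 gives $r_k\to0$. By (7), for large $k\in K$ every cut is made at a level $\Delta\ge\frac14\sqrt{c_1r_k/L}>r_k$. The smallest limit is therefore not the result of a cut. This proves the first relation, and the others follow from (5). □

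Given a set $U$, let $K_U=\{k\mid x^k\in U\}$. An interval of indices $[j,l]$ contained in $K_U$ is a *stay* in $U$. We say that *the limits grow in $U$* if there are $C>0$ and $\vartheta\in(0,1)$ such that
$$
r_j\le C\vartheta^{\,l-j}\quad\text{for every stay }[j,l]\text{ with }j\text{ large.}\tag{10}
$$

**Lemma 3.4.** *Let $U$ be a neighborhood of a limit point $x^*$. If $K_U$ is productive, the limits do not grow in $U$.*

*Proof.* Suppose that (9) and (10) hold from the index $\bar k$ on. Let $l\to\infty$ along a subsequence with $x^l\to x^*$, and let $j\ge\bar k$ be the smallest index for which $[j,l]$ is a stay. Since $r_j>0$, (10) prevents any value of $j$ from occurring infinitely often. Thus $j\to\infty$, and $x^{j-1}\notin U$ for large $l$.

Let $\bar r_j=\sup\{r_k\mid k\in K_U,\ k\ge j\}$, which tends to zero. Using (9), and (10) for each stay $[k,l]$, we get
$$
\|x^l-x^{j-1}\|\le\sum_{k=j}^l(r_k/\kappa)^{1/p}\le\kappa^{-1/p}\sum_{t=0}^\infty\min\{\bar r_j,C\vartheta^t\}^{1/p}.
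$$
The right-hand side tends to zero by dominated convergence. Hence $x^{j-1}\to x^*$, a contradiction. □

**Theorem 3.5.** *Every limit point of $\{x^k\}$ is $\varphi$-stationary.*

*Proof.* Suppose that the limit point $x^*$ is not. Then there are $y\in X$, $c_1>0$ and a neighborhood $U$ of $x^*$ on which $\varphi(x)-M(x,y-x)\ge c_1$. For $t=0.8\min\{r,1\}/\max\{D,1\}$, the step $t(y-x)$ is feasible for (3). By convexity, every trial at a point of $U$ has $P^{fsb}\ge tc_1$, so $K_U$ is productive.

By Lemma 3.3, $s^{k-1}\to0$ along $K_U$, whereas $\varphi_k\ge c_1$. In view of (8), $s^{k-1}$ is a restoration step for large $k\in K_U$. Then (9) gives $r_k\ge\beta r_{k-1}$, so the limits grow in $U$. This contradicts Lemma 3.4. □

### 3.5. Restoration steps eventually cease

The remaining results use the hypothesis of [7, Theorem 3.14], with regularity understood as in Section 2.

**Hypothesis H.** All limit points of $\{x^k\}$ are feasible and regular.

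For $x\in X$ and $\xi=(\xi_0,\lambda)\in\mathbb R^{m+1}$, define
$$
\Lambda(x,\xi)=\max\{-\xi^TJ(x)s\mid x+s\in X,\ \|s\|\le1\}.
$$
This function is continuous, nonnegative and positively homogeneous in $\xi$. A feasible point $x$ is regular exactly when $\Lambda(x,(0,\lambda))>0$ for all $\lambda\neq0$. It is a KKT point exactly when $\Lambda(x,(1,\lambda))=0$ for some $\lambda$.

**Lemma 3.6.** *Suppose that H holds. Then, for large $k$, all trials are optimality steps. Moreover, $\varphi_k/\min\{r_k,1\}\to0$ and $\underline\theta=\inf_k\theta_k>0$.*

*Proof.* By H and compactness, $\varphi_k\to0$, and there is $\sigma>0$ such that $\Lambda(x^k,(0,\lambda))\ge\sigma\|\lambda\|$ for all $\lambda$ and all large $k$. Comparing support functions, we see that the image under $A(x^k)$ of $\{s\mid x^k+s\in X,\ \|s\|\le1\}$ contains the $\ell_1$ ball of radius $\sigma$. So, for large $k$, there is a vector $e^k$ with
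$$
x^k+e^k\in X,\qquad A(x^k)e^k=-c(x^k),\qquad\|e^k\|\le\varphi_k/\sigma .
$$
Using multiples of $e^k$ in (3), we find that every trial has $P^{fsb}\ge\min\{\varphi_k,0.8\sigma r\}$, and that it is an optimality step if $\varphi_k\le0.8\sigma r$.

Suppose that $s^k$ is a restoration step for all large $k$. Then $\varphi_k>0.8\sigma r_k$, so the set of all indices is productive. Lemma 3.3 gives both $r_k\to0$ and $r_k\ge\beta r_{k-1}$, which is impossible.

We may thus take an arbitrarily large $k$ for which $s^{k-1}$ is an optimality step. By (5) and (8), the first trial of iteration $k$ has
$$
r\ge\min\{\delta_{min},\ \kappa(2\varphi_k/L)^{p/2}\}.
$$
By (6) and (7), the rejection of an optimality step cuts the limits at a level $\Delta\ge\frac14\sqrt{\varphi_k/(2L)}$. Recall that $1<p<2$ and $\varphi_k\to0$. By induction on the trials, all of them satisfy
$$
r\ge c_2\varphi_k^{p/2}\ge\varphi_k/(0.8\sigma),
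$$
with $c_2>0$ independent of $k$, and so are optimality steps. The argument can be repeated at every later iteration, which proves the first two claims.

In these iterations $e^k$ is feasible for (4), so $P^{opt}\ge-L\varphi_k/\sigma=-(L/\sigma)P^{fsb}$. Hence $\theta^{sup}\ge1/(2+2L/\sigma)$. Since $\theta_k^{large}\ge\min\{1,\theta_0,\dots,\theta_{k-1}\}$ and each $\theta_k$ is positive, the last claim follows. □

### 3.6. All limit points are KKT points

Suppose that H holds and that $k$ is large. By linear programming duality, there is $\xi^k=(1,\lambda^k)$ such that $s^k$ maximizes $(w^k)^Ts$ over the box $S(x^k,\delta^k)$, where $w^k=-J_k^T\xi^k$. Let $V_k=(w^k)^Ts^k$. Then $w_i^ks_i^k\ge0$ for all $i$ and, whenever $w_i^k\neq0$,
$$
s_i^k=\operatorname{sign}(w_i^k)\,\delta_i^k\quad\text{or}\quad x_i^{k+1}\text{ is at the bound toward which }w_i^k\text{ points.}\tag{11}
$$
We will also use the fact that, for every $\xi=(1,\lambda)$,
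$$
-\xi^TJ_ks^k=P_k^{opt}+\lambda^Tc(x^k).\tag{12}
$$

**Lemma 3.7.** *Suppose that H holds and that the limit point $x^*$ is not a KKT point. There are $\chi,c_0>0$ with the following properties, for every sufficiently small neighborhood $U$ of $x^*$. The set $K_U$ is productive. For large $k\in K_U$,*
$$
V_k\ge\chi r_k\|\xi^k\|\ge\chi r_k,\tag{13}
$$
$$
\delta_i^k\ge\min\{\hat\delta_i^k,\ c_0\sqrt{V_k}\}\ge\min\{\gamma_i^{k-1}\delta_i^{k-1},\ c_0\sqrt{V_k}\}.\tag{14}
$$
*Finally, along $K_U$,*
$$
V_k\to0,\qquad P_k^{opt}/V_k\to1,\qquad\varphi_k/r_k\to0,\qquad\|s^{k-1}\|^2/r_k\to0.\tag{15}
$$

*Proof.* We have $\Lambda(x^*,\xi)>0$ for all $\xi\ne0$ with $\xi_0\ge0$. By compactness, $\Lambda(x,\xi)\ge\chi\|\xi\|$ for these $\xi$ and all $x$ near $x^*$. Scaling the step that attains $\Lambda(x^k,\xi^k)$, we obtain $V_k\ge\chi\min\{r_k,1\}\|\xi^k\|$. By (12) and Lemma 3.6,
$$
|V_k-P_k^{opt}|\le\|\xi^k\|\varphi_k=o(V_k).
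$$

A rejected trial solves (4) over a larger set than the accepted one, so it has $P^{opt}\ge P_k^{opt}$. Thus, for large $k\in K_U$, all trials have $P_{red}\ge\underline\theta V_k/2$. It follows that $K_U$ is productive, that $V_k\to0$, and that (13) holds.

The first inequality of (14) now comes from (7). The second comes from (5), since $c_0\sqrt{V_k}<\delta_{min}$ for large $k\in K_U$. The last two limits in (15) follow from Lemma 3.6 and from (9), as $p<2$. □

Our aim is to show that the limits grow in $U$. We begin with a geometric lemma, in which $h(Z,\xi)=\max_{z\in Z}\xi^Tz$.

**Lemma 3.8.** *Let $a,b>0$, $\omega=a^{m+1}+a^{2m}b$ and $\tau=a^{2m}b/\omega$. Let $Z_k$ and $Y_k$ be compact convex subsets of $\mathbb R^{m+1}$, symmetric about the origin and with nonempty interior, such that $Z_{k+1}=aZ_k+Y_k$ for $j\le k<l$. Given vectors $\xi^k\ne0$, put $H_k=h(Z_k,\xi^k)$ and suppose that*
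$$
h(Y_{k+1},\xi^k)\ge bH_{k+1},\qquad j\le k\le l-2.\tag{16}
$$
*Then $E_k=\operatorname{vol}(Z_{k+1})\,(\operatorname{vol}(Z_k)/H_k)^\tau$ satisfies $E_{k+1}\ge\omega E_k$ for $j\le k\le l-2$.*

*Proof.* We first show that, for two such sets $Z$ and $Y$ and any $\xi\ne0$,
$$
\operatorname{vol}(Z+Y)\ge\operatorname{vol}(Z)\Big(1+\frac{h(Y,\xi)}{h(Z,\xi)}\Big).\tag{17}
$$
Take $y\in Y$ with $\xi^Ty=h(Y,\xi)$. A chord $[z,z+ty]$ of $Z$ has $t\le2h(Z,\xi)/h(Y,\xi)$. Adding the segment $[-y,y]\subset Y$ replaces $t$ by $t+2$, so (17) follows from Fubini's theorem.

Write $\nu_k=\operatorname{vol}(Z_k)$. We apply (17) with $\xi=\xi^k$, first to $aZ_k+Y_k$ and then to $aZ_{k+1}+Y_{k+1}$. Using (16), we get
$$
\nu_{k+1}\ge a^m\nu_k\frac{h(Z_{k+1},\xi^k)}{H_k},\qquad
\nu_{k+2}\ge a^{m+1}\nu_{k+1}+a^m\nu_{k+1}\frac{bH_{k+1}}{h(Z_{k+1},\xi^k)}.
$$
We substitute the first inequality in the last term of the second, and apply the weighted inequality of arithmetic and geometric means:
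$$
\nu_{k+2}\ge a^{m+1}\nu_{k+1}+a^{2m}b\,\frac{\nu_kH_{k+1}}{H_k}\ge\omega\,\nu_{k+1}^{1-\tau}\Big(\frac{\nu_kH_{k+1}}{H_k}\Big)^\tau .
$$
Multiplication by $(\nu_{k+1}/H_{k+1})^\tau$ gives the result. □

The idea of the next proof is that a step can improve on its predecessor only through variables that keep their direction. The limits of these variables are expanded, and Lemma 3.8 weighs this gain against the contraction of the others.

**Lemma 3.9.** *In the setting of Lemma 3.7, suppose that $\alpha\le1$, that R1 holds, and that*
$$
\alpha^{m+1}+\alpha^{2m}(\beta-\alpha)>1.\tag{18}
$$
*Then the limits grow in every sufficiently small neighborhood $U$ of $x^*$.*

*Proof.* Let $F$ be the set of indices $i$ for which $x_i^*$ is strictly between its bounds. Take $U$ so small that, on $U$, the variables in $F$ are strictly between their bounds and the others are within $\eta$ of a bound.

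Choose $a\in(0,\alpha)$ with $a^{m+1}+a^{2m}(\beta-a)>1$, and let $Q=(1-a/\alpha)^{-1}$. Then choose $\varepsilon>0$ so small that
$$
b=\frac{\beta-a}{1+3\varepsilon Q/\chi}\quad\text{satisfies}\quad\omega=a^{m+1}+a^{2m}b>1 .
$$

Consider a stay $[j,l]$ with $l>j$. All estimates below hold for large $j$, uniformly in $l$. Let
$$
\zeta=\sup\{\|s^{k-1}\|^2/r_k\mid k\in K_U,\ k\ge j\},
$$
which tends to zero as $j\to\infty$. For $j\le t<k\le l$, (9) gives $r_t\le\alpha^{t-k}r_k$. It follows that $\|s^t\|\le\alpha^{-(k-1-t)/2}\sqrt{\zeta r_k}$, and that $\|x^k-x^t\|$ is at most $k-t$ times this bound. Therefore,
$$
\sum_{t=j}^{k-1}a^{k-1-t}\|s^t\|\le Q\sqrt{\zeta r_k},\qquad
\sum_{t=j}^{k-1}a^{k-1-t}\|x^k-x^t\|\,\|s^t\|\le Q^2\zeta r_k.\tag{19}
$$

Define $u_i^k=s_i^k$ if $i\in F$ and $s_i^ks_i^{k-1}>0$, and $u_i^k=0$ otherwise. With $B$ the unit $\ell_1$ ball of $\mathbb R^{m+1}$, let
$$
Z_j=\varepsilon r_jB,\qquad Y_k=(\beta-a)[-J_ku^k,\,J_ku^k]+\varepsilon r_{k+1}B,\qquad Z_{k+1}=aZ_k+Y_k .
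$$
Thus $Z_k$ is a sum of segments and of a ball of radius $\varepsilon\sum_{t=j}^ka^{k-t}r_t\le\varepsilon Qr_k$. We verify (16) by estimating each of its sides.

*The right-hand side of (16).* Let
$$
d_i^k=(\beta-a)\sum_{t=j}^{k-1}a^{k-1-t}|u_i^t|.
$$
We claim that $d_i^k\le\delta_i^k$ for $j\le k\le l$. This is clear for $k=j$. If it holds for some $k<l$, then
$$
d_i^{k+1}=a\,d_i^k+(\beta-a)|u_i^k|\le\gamma_i^k\delta_i^k,
$$
because $\gamma_i^k=\beta$ whenever $u_i^k\neq0$. By (19) and (13), we also have $d_i^{k+1}\le\beta Q\sqrt{\zeta r_{k+1}}\le c_0\sqrt{V_{k+1}}$. The claim follows from (14).

Let $j\le k<l$. For $i\in F$, the component $x_i^{k+1}$ is not at a bound, so (11) gives $|w_i^k|\delta_i^k=w_i^ks_i^k$. Hence $\sum_{i\in F}|w_i^k|d_i^k\le V_k$. In the segments that form $Z_k$, we replace each $J_t$ by $J_k$ and bound the error by (19). This gives
$$
H_k\le\sum_{i\in F}|w_i^k|d_i^k+(\beta LQ^2\zeta+\varepsilon Q)\,r_k\|\xi^k\|.
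$$
By (13) and (15),
$$
H_k\le(1+2\varepsilon Q/\chi)V_k\le(1+3\varepsilon Q/\chi)P_k^{opt}.\tag{20}
$$

*The left-hand side of (16).* Let $j\le k\le l-2$ and $v=s^{k+1}-u^{k+1}$. Suppose that $w_i^kv_i>0$. Then $s_i^{k+1}$ has the sign of $w_i^k$, which excludes the second alternative in (11). So $|s_i^k|=\delta_i^k$ and $s_i^ks_i^{k+1}>0$. Since $v_i\neq0$, this forces $i\notin F$. Rule R1 and (14) now give $|s_i^k|\ge c_0\sqrt{V_k}$, whence
$$
|w_i^k|=\frac{w_i^ks_i^k}{|s_i^k|}\le\frac{w_i^ks_i^k}{V_k}\,\frac{\|s^k\|}{c_0^2}.
$$
Adding over these indices, we obtain $(w^k)^Tv\le c_0^{-2}\|s^k\|\|s^{k+1}\|$. By (12),
$$
\begin{aligned}
P_{k+1}^{opt}&=-(\xi^k)^TJ_{k+1}u^{k+1}+(w^k)^Tv-(\xi^k)^T(J_{k+1}-J_k)v-(\lambda^k)^Tc(x^{k+1})\\
&\le|(\xi^k)^TJ_{k+1}u^{k+1}|+\|\xi^k\|\big[(c_0^{-2}+L)\|s^k\|\|s^{k+1}\|+\varphi_{k+1}\big].
\end{aligned}
$$
By (15) and $r_{k+1}\le r_{k+2}/\alpha$, the bracket is at most $\varepsilon r_{k+2}/\beta$. Together with (20), this yields
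$$
h(Y_{k+1},\xi^k)\ge(\beta-a)P_{k+1}^{opt}\ge bH_{k+1}.
$$

*Conclusion.* Lemma 3.8 gives $E_{l-1}\ge\omega^{l-1-j}E_j$. By (19), all the sets $Z_k$ lie in $B$, so $\operatorname{vol}(Z_k)\le2^{m+1}$. Since $\xi_0^k=1$, the chords of $Z_k$ parallel to the first axis have length at most $2H_k$, so we also have $\operatorname{vol}(Z_k)\le2^{m+1}H_k$. Thus $E_{l-1}\le4^{m+1}$.

On the other hand, $H_j\le1$ by (20), $\operatorname{vol}(Z_j)\le1$ and $\tau<1$. Hence
$$
E_j\ge a^{m+1}\operatorname{vol}(Z_j)^2=a^{m+1}\operatorname{vol}(B)^2(\varepsilon r_j)^{2m+2}.
$$
This proves (10) with $\vartheta=\omega^{-1/(2m+2)}$. □

Under R2, there is a condition that does not involve $m$ either.

**Lemma 3.10.** *In the setting of Lemma 3.7, suppose that $\alpha\le1$, that R2 holds, and that*
$$
\alpha\,(1+\min\{\alpha,\beta-\alpha\})>1.\tag{21}
$$
*Then the limits grow in every sufficiently small neighborhood $U$ of $x^*$.*

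*Proof.* Let $\mu=\min\{\alpha,\beta-\alpha\}$, let $[k,k+3]$ be a stay with $k$ large, and put
$$
u=\alpha s^{k+1}+\alpha\mu s^k .
$$
By (9) and (15), the quantities $\|s^k\|^2$, $\|s^{k+1}\|^2$, $\varphi_k$ and $\varphi_{k+1}$ are all $o(r_{k+2})$.

From (13)–(15) we get $\alpha|s_i^k|\le\delta_i^{k+1}$. So the two terms of $u_i$ are bounded in absolute value by $\alpha\delta_i^{k+1}$ and $\mu\delta_i^{k+1}$. If $s_i^ks_i^{k+1}>0$, then $|u_i|\le\beta\delta_i^{k+1}$. Otherwise, $|u_i|\le\alpha\delta_i^{k+1}$. Since also $\|u\|\le c_0\sqrt{V_{k+2}}$, (14) shows that $|u_i|\le\delta_i^{k+2}$ for all $i$.

By R2 and the first relation in (9), none of the steps $s^k,s^{k+1},s^{k+2}$ brings a variable to a bound. Hence $u_i=0$ whenever $x_i^{k+3}$ is at a bound, and (11) gives $(w^{k+2})^Tu\le V_{k+2}$.

For $t=k$ and $t=k+1$, relations (12) and (13) and the Lipschitz continuity of $J$ give
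$$
(w^{k+2})^Ts^t=P_t^{opt}+o(r_{k+2})\|\xi^{k+2}\|=P_t^{opt}+o(V_{k+2}).
$$
Therefore $\alpha V_{k+1}+\alpha\mu V_k\le(1+o(1))V_{k+2}$. By (21), there is a fixed $\omega>1$ such that $V_{k+2}\ge\omega\min\{V_k,V_{k+1}\}$.

For a stay $[j,l]$ with $j$ large and $l>j$, it follows that
$$
1\ge V_{l-1}\ge\omega^{\lfloor(l-1-j)/2\rfloor}\min\{V_j,V_{j+1}\}\ge\omega^{\lfloor(l-1-j)/2\rfloor}\chi\alpha r_j ,
$$
which proves (10). □

**Theorem 3.11.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1 for problem (1). Then every limit point is $\varphi$-stationary. If H holds, then $\theta_k$ is bounded away from zero and only finitely many restoration steps are taken. Under H, moreover, every limit point is a KKT point of (1) in each of the following cases:*

*(i) $\alpha>1$, which includes the radius update of [7];*

*(ii) $\alpha\le1$, R1 holds, and $\alpha^{m+1}+\alpha^{2m}(\beta-\alpha)>1$;*

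*(iii) $\alpha\le1$, R2 holds, and $\alpha(1+\min\{\alpha,\beta-\alpha\})>1$.*

*Proof.* The first assertions are Theorem 3.5 and Lemma 3.6. Suppose that H holds and that some limit point is not a KKT point. For a small neighborhood $U$ of it, $K_U$ is productive by Lemma 3.7. The limits grow in $U$, by (9) in case (i), by Lemma 3.9 in case (ii), and by Lemma 3.10 in case (iii). This contradicts Lemma 3.4. □

**Corollary 3.12.** *Let Algorithm 1 be applied to the compliance problem (2), with R1, $\alpha\le1$ and $\alpha^2(1+\beta-\alpha)>1$. For any mesh and any starting point in $X$, it either stops at a KKT point or generates a sequence all of whose limit points are KKT points.*

*Proof.* The constraint is affine and the problem is feasible, so all $\varphi$-stationary points are feasible. Let $x$ be feasible, and suppose that $\lambda^TA(y-x)\ge0$ for all $y\in X$. Problem (2) has a feasible point in the interior of $X$, and this affine function of $y$ vanishes there. Hence $A^T\lambda=0$, so $\lambda=0$. Thus H holds, and case (ii) applies with $m=1$. □

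For example, the pairs $(\alpha,\beta)=(0.9,1.2)$, $(0.7,1.8)$ and $(0.6,2.5)$ satisfy the condition of the corollary.

## 4. Failure under stronger contraction

We now show that some restriction on $\alpha$ and $\beta$ is unavoidable. Both examples are linear programs of the form
$$
\min\ z_0+y_0\quad\text{s.t.}\quad z_j+y_j=z_0+y_0\ \ (1\le j\le m),\qquad |z_j|\le R,\ \ \underline y\le y_j\le R\ \ (0\le j\le m).\tag{22}
$$
At a feasible point with all $|z_j|<R$, the active gradients are linearly independent. Such a point is not a KKT point, since all the $z_j$ can be lowered together. From a feasible point, the first trial is an optimality step and is accepted. A feasible step solves (4) if, for some $j$, it makes both $z_j$ and $y_j$ as small as the limits and bounds allow. Problem (4) may have many solutions here, and the examples use the freedom to choose among them.

In both constructions, the steps and the decaying limits repeat periodically up to a factor smaller than one. Since $p>1$, multiplying the iterates and these limits by a small constant makes the term $\kappa\|s^k\|^p$ in (5) inactive. We omit this scaling, and take $R$ so large that no variable comes within $\eta$ of $\pm R$. The parameters $p$, $\kappa$, $\eta$, $\delta_{min}$ and $N$ are arbitrary.

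### 4.1. An example with active bounds

**Theorem 4.1.** *If $\alpha^m\beta<1$, there are a linear program with $m$ equality constraints and a run of Algorithm 1, satisfying R1 and H, that converges to a point that is not a KKT point.*

*Proof.* Take $\underline y=0$ in (22). For an even integer $q$, let
$$
T=(m+1)q,\qquad\mu=(\alpha^m\beta)^{q/(m+1)},\qquad G=\frac{1+\alpha(1+\beta+\dots+\beta^{q-2})}{1-\mu}.
$$
As $q\to\infty$, we have $\mu\to0$ and $G=O(\beta^q)$. We may therefore fix $q$ with $\mu G\le\alpha\beta^{q-1}$.

Define a scalar sequence $z(k)$, $k\in\mathbb Z$, by $z(0)=G$, $z(k+T)=\mu^{m+1}z(k)$ and the following steps.

- Steps $0,\dots,q-1$ go down by $1,\alpha,\alpha\beta,\dots,\alpha\beta^{q-2}$, so that $z(q)=\mu G$.
- Step $q$ goes down to $\mu^{m+1}(G-1)$.
- The remaining $mq-1$ steps alternate between $+\mu^{m+1}$ and $-\mu^{m+1}$, starting and ending upward.

In each period, exactly the steps $1,\dots,q$ keep the previous direction. Let $d(k)$ be the limits obtained from $d(0)=1$ by applying the factors $\alpha$ and $\beta$ exactly. Then $d(T)=\alpha^{mq}\beta^q=\mu^{m+1}$. Steps $0,\dots,q-1$ have length $d(k)$. Step $q$ has length at most $\mu G\le d(q)$. The other steps have length $d(T)\le d(k)$.

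Now put
$$
z_j^k=\mu^jz(k-jq),\qquad y_j^k=\max_iz_i^k-z_j^k .
$$
Give $z_j$ the limit $\mu^jd(k-jq)$, and give $y_j$ the constant limit $\max\{R,\delta_{min}\}$. These points are feasible, and (5) and R1 hold.

For $0\le k\le q$, we have $z_0^k\ge\mu G\ge z_j^k$ for all $j\ge1$, with the single exception $z_m^0=G=z_0^0$. So $y_0^k=0$ for these $k$. Steps $0,\dots,q-1$ lower $z_0$ by its full limit, and therefore solve (4). Since $z_{j+1}^{k+q}=\mu z_j^k$, with indices modulo $m+1$, all later steps solve (4) as well. The iterates converge to the origin. □

Condition (18) holds whenever $\alpha^{2m}\beta>1$. Under R1, the threshold value of $\beta$ that guarantees the conclusion of Theorem 3.11 therefore lies between $\alpha^{-m}$ and $\alpha^{-2m}$. More precisely, (18) can be written as
$$
\beta>\alpha^{-m}+(\alpha^{-m}-\alpha)(\alpha^{-m}-1).
$$
For fixed $m$, the threshold is thus $\alpha^{-m}+O((1-\alpha)^2)$ as $\alpha\to1$.

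### 4.2. An example without active bounds

**Theorem 4.2.** *If $\alpha+\alpha^2<1$, then for every $\beta>1$ there are a linear program and a run of Algorithm 1, satisfying R1, R2 and H, that converges to a point that is not a KKT point.*

*Proof.* A run that satisfies (5) for some $\beta$ also satisfies it for smaller values, so we may suppose that $\beta\ge\sqrt5-1$. Then $\beta>1+\alpha^2/(1+\alpha)$, which is equivalent to $\beta(1-\alpha^2)+\alpha^3>1$. We can thus choose $g\in(\alpha^2,1-\alpha)$ with $\beta(1-g)+\alpha g>1$.

For a large integer $q$, let $T$ be the largest integer with $\alpha^{2q}\beta^{T-2q}<1$, and define $\mu\in(0,1)$ by $\mu^T=\alpha^{2q}\beta^{T-2q}$. As $q\to\infty$, we have $T-2q\to\infty$ and, since $\mu^T\ge1/\beta$, also $\mu\to1$.

We prescribe $T$-periodic directions for two variables. In the period $-2q\le k<T-2q$, the variable $z$ goes up at $k=-2,-4,\dots,-2q$, and $y$ goes up at $k=-1,-3,\dots,1-2q$. All their other steps go down. Their limits at $k=0$ are $1-g$ and $g$, respectively, and follow the factors $\alpha$ and $\beta$ exactly. Each variable reverses $2q$ times per period, so its limit is multiplied by $\mu^T$ over a period.

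Let $W(k)$ be the sum of the limits of the variables that go down at step $k$. Then $W(0)=1$ and
$$
W(k)=\begin{cases}
g\,\alpha^{1-2q}/\beta,&k=-2q,\\
g\,\alpha^{k},&-2q<k<0,\ k\text{ even},\\
(1-g)\,\alpha^{k},&-2q<k<0,\ k\text{ odd},\\
(\beta(1-g)+\alpha g)\,\beta^{k-1},&0<k<T-2q.
\end{cases}
$$
For large $q$ we have $g\mu^2>\alpha^2$, $(1-g)\mu>\alpha$ and $g\alpha(\mu/\alpha)^{2q}>\beta$. Hence $W(k)>\mu^k$ unless $k$ is a multiple of $T$. We can therefore choose nonzero steps for $z$ and $y$, with the prescribed signs and within the limits, whose sum is $-\mu^k$. We do so over one period and extend the choice with the factor $\mu^T$. At the multiples of $T$, both variables go down by their full limits.

Take $m=T-1$ and $\underline y=-R$ in (22), and start at the origin. Let the pair $(z_j,y_j)$ use the steps and limits above, delayed by $j$ iterations and multiplied by $\mu^j$. At iteration $k$ every sum $z_j+y_j$ decreases by $\mu^k$, so the iterates are feasible. The pair with $j\equiv k\pmod T$ goes down by its full limits, so the step solves (4).

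The steps are summable. Thus the iterates converge and, for large $R$, never come within $\eta$ of a bound. □

Suppose that $\beta\ge\sqrt5-1$. The concave function $\alpha(1+\beta-\alpha)$ is at least $1$ at $\alpha=(\sqrt5-1)/2$ and exceeds $1$ at $\alpha=1$. So, for $\alpha\le1$, condition (21) reduces to $\alpha>(\sqrt5-1)/2$. Theorem 4.2 shows that this constant cannot be lowered.

## 5. Conclusions and future work

We have shown that the SLP method of [7] can work with individual move limits governed by the sign test. Under Hypothesis H and the conditions of Theorem 3.11, all of its limit points are KKT points. The admissible factors do not depend on the number of variables, but they do depend on how the bounds are treated. For instance, the pair $(0.7,1.2)$ is safe under R2 for any number of constraints, while under R1 it can fail with a single linear constraint.

Several questions remain. Under R1, there is a gap between condition (18) and Theorem 4.1. Under R2, we have not found the threshold for $\beta<\sqrt5-1$, nor settled the case $\alpha=(\sqrt5-1)/2$. The examples rely on ties in the linear subproblems, so a particular tie-breaking rule might allow stronger contraction. Finally, we have given no iteration bounds, and the practical effect of the safeguards remains to be tested.
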